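\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Query complexity of non-reversible Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many evaluations of the drift are needed to sample the stationary law of a Langevin dynamics whose drift is Lipschitz and contractive, but not necessarily a gradient. For fixed condition number, dimension $d$ and precision $d^{-1/6}\le\eps\le1/4$, the answer is $d^{1/4}/\sqrt\eps$, both in Wasserstein distance and in total variation. This is the square root of the mixing time of the unadjusted Langevin algorithm. The lower bound holds for all adaptive randomized algorithms, in contrast with the subpolynomial complexity known for gradient drifts.
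\end{abstract}

\section{Introduction}

Many distributions $\pi$ on $\R^d$ are accessible only as the stationary law of a \emph{Langevin dynamics}
\begin{equation}\label{eq:LD}
dX_t=b(X_t)\,dt+\sqrt2\,dB_t,
\end{equation}
where $(B_t)_t$ is a standard Brownian motion and the drift $b$ can be evaluated pointwise. When $b=-\nabla V$, the dynamics is reversible and $\pi\propto e^{-V}$. Drifts that are not gradients arise for non-equilibrium steady states \cite{LS16} and when part of the drift is learned from data \cite{LBA22}. In either case, the simplest sampler is the \emph{unadjusted Langevin algorithm (ULA)}, which iterates independent copies of the random map
\begin{equation}\label{eq:ULA}
\Psi^0_h(x)=x+h\,b(x)+\sqrt2\,B_h .
\end{equation}
We work under the following assumption. For $b=-\nabla V$ with $V\in C^2$, it amounts to $\alpha I_d\preceq\nabla^2V\preceq\beta I_d$.

\begin{assumption}\label{ass:main}
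There are $0<\alpha\le\beta$ such that, for all $x,y\in\R^d$,
\[
\langle b(x)-b(y),x-y\rangle\le-\alpha|x-y|^2,\qquad |b(x)-b(y)|\le\beta|x-y|.
\]
We write $\kappa=\beta/\alpha$, and $\pi$ for the unique invariant probability measure of \eqref{eq:LD}.
\end{assumption}

For gradient drifts, Pedrotti and Whalley \cite{PW26} proved that the bias of ULA in the scale-invariant metric $\sqrt\alpha W_2$ is at most $6\beta h\sqrt d$. Thus order one in $h$ requires no smoothness beyond Assumption \ref{ass:main}, and about $\kappa\sqrt d/\eps$ steps give precision $\eps$. This raises the question of the highest order that \emph{any} method can reach when the drift is only Lipschitz and contractive. We show that it is two.

\paragraph{A scheme of order two}
Fix $0<h\le1/(20\kappa\beta)$ and set $q=\lceil3\log_2(1/(\beta h))\rceil$. Divide $[0,1/2]$ into cells by keeping $[0,2^{-q}]$ whole and cutting each interval $[2^{-j-1},2^{-j}]$, $1\le j<q$, into $\lceil8\kappa\rceil$ equal parts. Divide $[1/2,1]$ symmetrically. Let $Q$ be the probability measure on $[0,1]$ given by the $q$-point Gauss--Legendre rule on every cell. It has at most $18\kappa q^2$ atoms. Starting from \eqref{eq:ULA}, and using one Brownian path throughout, define
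\begin{equation}\label{eq:scheme}
\Psi^{j+1}_s(x)=x+s\int b\big(\Psi^j_{su}(x)\big)\,Q(du)+\sqrt2\,B_s,\qquad 0<s\le h,\quad j=0,1.
\end{equation}
The algorithm iterates independent copies of $\Psi_h^2$. We denote its Markov kernel by $R_h$. One step uses $O(\kappa^2q^4)$ evaluations of $b$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumption \ref{ass:main}, for all $h\le1/(20\kappa\beta)$, $\mu\in\mathcal P_2(\R^d)$ and $k\ge0$,
\begin{equation}\label{eq:upper}
\sqrt\alpha\,W_2(\mu R_h^k,\pi)\le e^{-\alpha hk/4}\sqrt\alpha\,W_2(\mu,\pi)+C(\beta h)^2\sqrt d .
\end{equation}
\end{theorem}

\paragraph{A lower bound for all algorithms}
An \emph{$N$-query algorithm} knows $d,\alpha,\beta,\eps$, evaluates $b$ exactly at no more than $N$ points, and returns a point of $\R^d$. Each query, as well as the output, is an arbitrary measurable function of a random seed and of the previous answers. Let $\mathsf d$ be either $\sqrt\alpha W_2$ or the total variation distance $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We denote by $\mathsf N_{\mathsf d}(d,\kappa,\eps)$ the least $N$ for which some $N$-query algorithm achieves $\mathsf d(\law(\text{output}),\pi)\le\eps$ for every $b$ satisfying Assumption \ref{ass:main} and $b(0)=0$. By scaling, this number depends on $\alpha,\beta$ only through $\kappa$.

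\begin{theorem}\label{thm:lower}
For every $\kappa>1$ there are $c_\kappa,d_\kappa>0$ such that, for $d\ge d_\kappa$, $d^{-1/6}\le\eps\le1/4$ and both choices of $\mathsf d$,
\[
\mathsf N_{\mathsf d}(d,\kappa,\eps)\ge c_\kappa\,\frac{d^{1/4}}{\sqrt\eps}.
\]
\end{theorem}

Together, the two theorems determine the query complexity.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lower},
\[
c_\kappa\,\frac{d^{1/4}}{\sqrt\eps}\le\mathsf N_{\mathsf d}(d,\kappa,\eps)\le C_\kappa\,\frac{d^{1/4}}{\sqrt\eps}\,\log^6\frac d\eps .
\]
The upper bound holds for all $d\ge1$ and $0<\eps\le1/4$, with $C_\kappa$ polynomial in $\kappa$.
\end{corollary}

In particular, no scheme with polylogarithmically many evaluations per step satisfies \eqref{eq:upper} with a higher power of $h$. Theorem \ref{thm:lower} also separates reversible from non-reversible dynamics. For gradient drifts with $\kappa=2$ and $b(0)=0$, it is shown in \cite{OAI26} that $d^{o(1)}$ queries give total variation error $1/10$. If only the requirement that $b$ be a gradient is dropped, the complexity becomes $d^{1/4+o(1)}$. Hence every guarantee below $d^{1/4}$ for log-concave sampling from gradient queries has to use the symmetry of the Hessian. We make no attempt to optimize the dependence on $\kappa$.

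Informally, both results concern the same quantity. In \cite{PW26} the local error of ULA is split into a telescoping term and a martingale increment, and the martingale has variance of order $h^2$ per coordinate and unit time. For Theorem \ref{thm:upper}, we show that a centred error of this kind affects the law only in proportion to its variance, although it is a rough function of the driving noise. For Theorem \ref{thm:lower}, we show that any algorithm with $1/h$ queries carries such an excess variance. It lies in a hidden subspace, from which the algorithm cannot remove it.

\subsubsection*{Literature overview}
We refer to \cite{PW26} for the history of Wasserstein bounds for ULA. For gradient drifts, better dependence on $d$ is obtained by midpoint methods \cite{SL19,KN24,CCLZa}, by Picard Hamiltonian Monte Carlo \cite{CCLZb}, and by the algorithm of \cite{OAI26}. The last two go below $d^{1/4}$, so the interest of Theorem \ref{thm:upper} lies in general drifts. Known lower bounds for well-conditioned log-concave targets are logarithmic in $d$ \cite{CDL23,OAI26}. Polynomial lower bounds are available for noisy oracles \cite{CBL22} and for the approximation of individual trajectories \cite{CLW21}. We know of no earlier one for the stationary law of \eqref{eq:LD} with exact evaluations and bounded $\kappa$.

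Our proofs borrow several ideas. Measuring local errors at stationarity by functional calculus comes from \cite{PW26}. There the generator is self-adjoint. Here we prove instead a dimension-free sector condition (Lemma \ref{lem:sector}), which is classical for linear drifts \cite{CFMP05}. The accumulation of mean and mean-square local errors follows \cite{MT04,LZT22}, and the use of non-synchronous couplings in one step goes back at least to \cite{Dav14}. Picard iteration with polynomial quadrature was used for sampling in \cite{LSV18}. That Gaussian noise absorbs a centred perturbation to second order is exploited in \cite{Zha18,KN24}. Lemma \ref{lem:gauss} is a version for perturbations depending on that noise, and its proof bounds a conditional mean by a mutual information, as in \cite{RZ16}. Finally, the trace--rank argument in Lemma \ref{lem:posterior} is the one behind Vyb\'iral's lower bounds for numerical integration \cite{Vyb20}.

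\section{Proof of Theorem \ref{thm:upper}}

Replacing $X_t$ by $\sqrt\beta X_{t/\beta}$, we may assume that $\beta=1$, $\alpha=1/\kappa$ and $h\le1/(20\kappa)$. The letter $C$ denotes absolute constants, and $\gamma$ a standard Gaussian measure. We write $W_2(Y,Y')$ for the distance between the laws of $Y$ and $Y'$. Let $X_t^x$ be the solution of \eqref{eq:LD} started at $x$, with semigroup $(P_t)_t$ and generator $L=\Delta+\langle b,\nabla\rangle$. Assumption \ref{ass:main} gives $|X_t^x-X_t^y|\le e^{-\alpha t}|x-y|$, and $\pi$ has moments of all orders.

The main task is to show that the local errors
\[
e_1(x)=\big|\E\,\Psi_h^2(x)-\E X_h^x\big|,\qquad e_2(x)=W_2\big(\Psi_h^2(x),X_h^x\big)
\]
satisfy
\begin{equation}\label{eq:local}
\|e_1\|_{L^2(\pi)}\le Ch^{7/2}\sqrt d,\qquad \|e_2\|_{L^2(\pi)}\le Ch^{5/2}\sqrt d .
\end{equation}
We do this under a qualitative assumption, which is removed in Section \ref{sec:remove}.

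\begin{assumption}\label{ass:reg}
The drift $b$ is smooth, and its derivatives of each positive order are bounded.
\end{assumption}

We recall some standard facts in this setting. Let $\mathcal A$ be the space of smooth functions whose derivatives of all orders grow at most polynomially. It is dense in $L^2(\pi)$, contained in the domain of $L$ and invariant under $P_t$, so it is a core for $L$. Also $\int Lf\,d\pi=0$ for $f\in\mathcal A$. We use the following result \cite[Theorem IX.1.24]{Kat95}. Suppose that $L$ generates a strongly continuous contraction semigroup on a complex Hilbert space, and that
\begin{equation}\label{eq:sector}
|\operatorname{Im}\langle-Lu,u\rangle|\le\kappa\operatorname{Re}\langle-Lu,u\rangle
\end{equation}
for all $u$ in its domain. Then the semigroup extends to a holomorphic family of contractions on the sector $\Sigma=\{z\ne0:|\arg z|<\arctan(1/\kappa)\}$. Note that, for $t>0$, the open disc with centre $t$ and radius $t/(2\kappa)$ lies in $\Sigma$.

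\subsection{Proof for regular drifts}

\paragraph{Analyticity of the semigroup}

\begin{lemma}\label{lem:sector}
The semigroup $(P_t)_t$ extends to a holomorphic family $(P_z)_{z\in\Sigma}$ of contractions of $L^2(\pi)$.
\end{lemma}

\begin{proof}
Let $f,g\in\mathcal A$ be real. We claim that
\begin{equation}\label{eq:current}
\Big|\int\big(fLg+\langle\nabla f,\nabla g\rangle\big)\,d\pi\Big|\le\kappa\int|\nabla f|\,|\nabla g|\,d\pi .
\end{equation}
Write $(\nabla b)_{ij}=\partial_jb_i$. The Jacobian $J_t$ of $x\mapsto X_t^x$ solves $\dot J_t=\nabla b(X_t^x)J_t$, so $\|J_t\|_{\rm op}\le e^{-\alpha t}$. Put $w=f\nabla g$ and
\[
w_t(x)=\E\big[J_t^\top w(X_t^x)\big]=\E\big[f(X_t^x)\,\nabla_x\{g(X_t^x)\}\big],\qquad \psi_t=\dv w_t+\langle b,w_t\rangle .
\]
Then $\psi_0$ is the integrand on the left of \eqref{eq:current}. The Markov property and It\^o's formula give $\partial_tw_t=Lw_t+(\nabla b)^\top w_t$, with $L$ acting on each coordinate. For any smooth vector field $v$,
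\begin{align*}
\dv(Lv)&=L\dv v+\textstyle\sum_{i,j}\partial_jb_i\,\partial_iv_j,\\
\dv\big((\nabla b)^\top v\big)&=\langle\Delta b,v\rangle+\textstyle\sum_{i,j}\partial_jb_i\,\partial_jv_i,\\
\langle b,Lv+(\nabla b)^\top v\rangle&=L\langle b,v\rangle-\langle\Delta b,v\rangle-2\textstyle\sum_{i,j}\partial_jb_i\,\partial_jv_i .
\end{align*}
Adding these identities for $v=w_t$ yields
\[
\partial_t\psi_t=L\psi_t+\sum_{i,j}\partial_jb_i\,(\partial_iw_{t,j}-\partial_jw_{t,i}).
\]
Let $p=J_t^\top\nabla f(X_t^x)$ and $r=J_t^\top\nabla g(X_t^x)$. The second derivatives cancel in the last bracket, which equals $\E[p_ir_j-p_jr_i]$. The sum is therefore $\E[\langle p,\nabla b(x)r\rangle-\langle r,\nabla b(x)p\rangle]$, and its absolute value is at most $2e^{-2\alpha t}P_t(|\nabla f||\nabla g|)(x)$. Hence
\[
\Big|\frac d{dt}\int\psi_t\,d\pi\Big|\le2e^{-2\alpha t}\int|\nabla f|\,|\nabla g|\,d\pi .
\]
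Differentiating the equation for $J_t$ in $x$ shows that $\nabla_xJ_t=O(e^{-\alpha t})$ uniformly, with a constant depending on $b$. Thus $\int\psi_t\,d\pi\to0$ as $t\to\infty$, and integration in $t$ proves \eqref{eq:current}.

For $u=f+ig$ we have $\operatorname{Re}\langle-Lu,u\rangle=\int(|\nabla f|^2+|\nabla g|^2)\,d\pi$. Since $\int L(fg)\,d\pi=0$,
\[
|\operatorname{Im}\langle-Lu,u\rangle|=\Big|\int(fLg-gLf)\,d\pi\Big|=2\Big|\int\big(fLg+\langle\nabla f,\nabla g\rangle\big)\,d\pi\Big|.
\]
So \eqref{eq:current} gives \eqref{eq:sector} on a core, and hence on the domain of $L$.
\end{proof}

The rule $Q$ is designed to exploit this analyticity. For $u_0\in(0,1)$, let $D(u_0)\subset\mathbb C$ be the open disc with centre $u_0$ and radius $u_0(1-u_0)/(4\kappa)$.

\begin{lemma}\label{lem:quad}
Let $u\mapsto H_u$ be a continuous map from $[0,1]$ to a complex Hilbert space, bounded in norm by $K$. Suppose that for every $u_0\in(0,1)$ there is a holomorphic map $\tilde H$ on $D(u_0)$, bounded by $K$, with $\|H_u-\tilde H_u\|\le\delta$ for real $u\in D(u_0)$. Then
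\[
\Big\|\int H_u\,Q(du)-\int_0^1H_u\,du\Big\|\le2\delta+8K2^{-q}.
\]
\end{lemma}

\begin{proof}
On each cell $I$, the rule has positive weights with sum $|I|$ and is exact up to degree $2q-1$. The two end cells contribute at most $4K2^{-q}$. Any other cell, with midpoint $u_0$, has length at most the radius of $D(u_0)$. By Cauchy's estimates, the Taylor polynomial of $\tilde H$ of degree $2q-1$ at $u_0$ is within $K\sum_{j\ge2q}2^{-j}=2K4^{-q}$ of $\tilde H$ on $I$. This cell thus contributes at most $2|I|(\delta+2K4^{-q})$.
\end{proof}

\paragraph{Averaging a perturbation of Gaussian noise}
In the next lemma, the obvious coupling gives only $\eta\sqrt d$. The additional factor $\eta$ is the reason for the second order in Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:gauss}
Let $\xi\in\R^d$ and $\omega\in\R^{d'}$ be independent standard Gaussian vectors. Let $F\colon\R^d\times\R^{d'}\to\R^d$ be $\eta$-Lipschitz in each of its two arguments, with $\eta\le1/2$, and put $\bar F(y)=\E F(y,\omega)$. Then
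\[
W_2\big(\xi+F(\xi,\omega),\ \xi+\bar F(\xi)\big)\le5\eta^2\sqrt d .
\]
\end{lemma}

\begin{proof}
After a translation, $\E F(\xi,\omega)=0$. The Gaussian Poincar\'e inequality, applied to each of the $d$ coordinates, gives $\E|F|^2\le2\eta^2d$. For $t\in[0,1]$ set $F_t=(1-t)\bar F+tF$ and $Y_t=\xi+F_t(\xi,\omega)$. Then $F_t$ is $\eta$-Lipschitz in $\xi$, and $\E|F_t|^2\le2\eta^2d$.

Let $F^\circ=F-\bar F$. The laws of $Y_t$ solve the continuity equation with velocity $\E[F^\circ(\xi,\omega)\mid Y_t=y]$. By \cite[Theorem 8.3.1]{AGS08},
\[
W_2(Y_0,Y_1)\le\int_0^1\big\|\E[F^\circ(\xi,\omega)\mid Y_t]\big\|_{L^2}\,dt .
\]
Replacing $F^\circ(\xi,\omega)$ by $F^\circ(Y_t,\omega)$ changes the integrand by at most $2\eta\|F_t\|_{L^2}\le2\sqrt2\,\eta^2\sqrt d$. For each $y$, the map $F^\circ(y,\cdot)$ is $\eta$-Lipschitz and has mean zero under $\gamma$. Talagrand's inequality $W_2^2(\nu,\gamma)\le2\KL(\nu\|\gamma)$ \cite{Tal96} thus gives
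\[
\E\big|\E[F^\circ(Y_t,\omega)\mid Y_t]\big|^2\le2\eta^2\,\E\,\KL\big(\law(\omega\mid Y_t)\,\|\,\gamma\big)\le2\eta^2\,\E\,\KL\big(\law(Y_t\mid\omega)\,\|\,\gamma\big).
\]
For the second inequality, note that the middle expectation is the mutual information of $\omega$ and $Y_t$, and that the last one exceeds it by $\KL(\law(Y_t)\|\gamma)$.

For fixed $\omega$, the map $\xi\mapsto Y_t$ is a bi-Lipschitz bijection. Its Jacobian is $I_d+A$, with $\|A\|_{\rm op}\le\eta$. A change of variables and Gaussian integration by parts give
\[
\E\,\KL\big(\law(Y_t\mid\omega)\,\|\,\gamma\big)=\E\Big[\tfrac12|F_t|^2+\tr A-\log\det(I_d+A)\Big]\le\eta^2d+d\sum_{j\ge2}\frac{\eta^j}j\le2\eta^2d .
\]
The integrand is therefore at most $(2\sqrt2+2)\eta^2\sqrt d$.
\end{proof}

\paragraph{Local error bounds}
In this paragraph, $\|\cdot\|$ is the $L^2$ norm when $x\sim\pi$ is independent of the noise. If $x_*$ is the zero of $b$, then $L|x-x_*|^2\le2d-2\alpha|x-x_*|^2$, so that
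\begin{equation}\label{eq:moment}
\|b(x)\|\le\|x-x_*\|\le\sqrt{\kappa d}.
\end{equation}
For $s\le h$ we have $s\sqrt{\kappa d}+\sqrt{2sd}\le2\sqrt{sd}$. By stationarity and the Lipschitz bound on $b$, it follows that
\begin{equation}\label{eq:basic}
\begin{gathered}
\|X_s^x-x\|\vee\|\Psi_s^0(x)-x\|\le2\sqrt{sd},\qquad \|b(\Psi^0_s(x))\|\le2\sqrt{\kappa d},\\
\|X_s^x-\Psi_s^0(x)\|\vee\|\Psi_s^1(x)-\Psi_s^0(x)\|\le2s^{3/2}\sqrt d .
\end{gathered}
\end{equation}
The choice of $q$ also ensures that $2^{-q}\sqrt\kappa\le h^{5/2}$. We first prove that
\begin{equation}\label{eq:level1}
\Big(\int W_2^2\big(\Psi_s^1(x),X_s^x\big)\,\pi(dx)\Big)^{1/2}\le Ch^{5/2}\sqrt d,\qquad 0<s\le h.
\end{equation}

Fix $s$. For a probability measure $\Lambda$ on $[0,1]$, let
\[
Y^\Lambda=x+s\int b\big(\Psi_{su}^0(x)\big)\,\Lambda(du)+\sqrt2\,B_s .
\]
Then $Y^Q=\Psi_s^1(x)$, while $\|Y^{\rm Leb}-X_s^x\|\le2s^{5/2}\sqrt d$ by \eqref{eq:basic}. Write $B_{su}=\sqrt s\,(u\xi+\omega_u)$, where $\xi\sim\gamma$ and $(\omega_u)_u$ is an independent Brownian bridge. Then $Y^\Lambda=x+\sqrt{2s}\,(\xi+F)$ with
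\[
F=\sqrt{s/2}\int b\big(x+su\,b(x)+\sqrt{2s}\,(u\xi+\omega_u)\big)\,\Lambda(du).
\]
If $\Lambda$ has finite support, the relevant vectors $\omega_u$ are images of one finite-dimensional standard Gaussian vector under linear maps of norm $\sqrt{u(1-u)}\le1$. So Lemma \ref{lem:gauss} applies with $\eta=s$, and for every fixed $x$,
\begin{equation}\label{eq:avg}
W_2\Big(Y^\Lambda,\ x+\sqrt{2s}\,\xi+s\int H_u(x,\xi)\,\Lambda(du)\Big)\le8s^{5/2}\sqrt d,
\end{equation}
where
\[
H_u(x,\xi)=\int b\Big(x+su\,b(x)+\sqrt{2s}\,\big(u\xi+\sqrt{u-u^2}\,y\big)\Big)\,\gamma(dy).
\]
By convergence of Riemann sums in $L^2$, \eqref{eq:avg} also holds for $\Lambda={\rm Leb}$. Using it for both $Q$ and ${\rm Leb}$, we reduce \eqref{eq:level1} to
\begin{equation}\label{eq:bridge}
\Big\|\int H_u\,Q(du)-\int_0^1H_u\,du\Big\|_{L^2(\pi\otimes\gamma)}\le Ch^{3/2}\sqrt d .
\end{equation}

To prove \eqref{eq:bridge}, we approximate $H_u$ by applying two analytic semigroups to one fixed function. Let $T_\rho f(\xi)=\int f(\rho\xi+\sqrt{1-\rho^2}\,y)\,\gamma(dy)$ be the Mehler operator. It multiplies Hermite polynomials of degree $j$ by $\rho^j$, so it extends to a holomorphic family of contractions of $L^2(\gamma)$ on $\{|\rho|<1\}$. Given $u_0\in(0,1)$, put
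\[
a=\tfrac12(u_0+u_0^2),\qquad f(x,\xi)=b\big(x+sa\,b(x)+\sqrt{2sa}\,\xi\big),\qquad \tilde H_z=\big(P_{s(z-a)}\otimes T_{z/\sqrt a}\big)f .
\]
We have $u_0-a=\frac12u_0(1-u_0)$ and $\sqrt a-u_0\ge\frac14u_0(1-u_0)$. Hence $z-a\in\Sigma$ and $|z|<\sqrt a$ for $z\in D(u_0)$. By Lemma \ref{lem:sector}, $\tilde H$ is holomorphic on $D(u_0)$ with values in $L^2(\pi\otimes\gamma;\mathbb C^d)$. By \eqref{eq:basic}, both $\tilde H$ and $H$ are bounded by $2\sqrt{\kappa d}$.

Now let $u\in D(u_0)$ be real, and put $t=s(u-a)$. Let $\chi=\sqrt{2s}\,(u\xi+\sqrt{a-u^2}\,y)$, with $y\sim\gamma$ independent of $B$. For fixed $x$ and $\xi$,
\[
\tilde H_u(x,\xi)=\E\,b\big(X_t^x+sa\,b(X_t^x)+\chi\big),\qquad H_u(x,\xi)=\E\,b\big(\Psi_t^0(x)+sa\,b(x)+\chi\big).
\]
The second identity holds because $t+sa=su$ and $2t+2s(a-u^2)=2s(u-u^2)$. By \eqref{eq:basic},
\[
\|H_u-\tilde H_u\|_{L^2(\pi\otimes\gamma)}\le\|X_t^x-\Psi_t^0(x)\|+s\|X_t^x-x\|\le4s^{3/2}\sqrt d .
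\]
Lemma \ref{lem:quad} now gives \eqref{eq:bridge}, and hence \eqref{eq:level1}.

We can now deduce \eqref{eq:local}. By \eqref{eq:scheme} and \eqref{eq:basic}, $\|\Psi_h^2(x)-\Psi_h^1(x)\|\le2h^{5/2}\sqrt d$, so \eqref{eq:level1} gives the bound on $e_2$. For $e_1$, write
\[
\E\,\Psi_h^2(x)-\E X_h^x=h\int\big[\E\,b(\Psi_{hu}^1(x))-\E\,b(X_{hu}^x)\big]Q(du)+h\int P_{hu}b(x)\,(Q-{\rm Leb})(du).
\]
Since $b$ is $1$-Lipschitz, \eqref{eq:level1} bounds the first term in $L^2(\pi)$ by $Ch^{7/2}\sqrt d$. Lemmas \ref{lem:sector} and \ref{lem:quad}, with $\delta=0$, bound the second by $8h2^{-q}\sqrt{\kappa d}\le8h^{7/2}\sqrt d$.

\paragraph{Global error bound}
This paragraph uses only Assumption \ref{ass:main} and \eqref{eq:local}. Fix $x,y$, and put $z=x-y$ and $z_s^j=\Psi_s^j(x)-\Psi_s^j(y)$. Induction on $j$ gives
\begin{equation}\label{eq:near-id}
|z_s^j-z|\le2s|z|,\qquad j=0,1,2.
\end{equation}
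Consequently, for $s\le h$,
\[
\big\langle z,\ b(\Psi_s^1(x))-b(\Psi_s^1(y))\big\rangle\le-\alpha|z_s^1|^2+|z-z_s^1|\,|z_s^1|\le(-\alpha+8h)|z|^2 .
\]
Since $Q$ is a probability measure and $20h\le\alpha$, we obtain
\begin{equation}\label{eq:contract}
|z_h^2|^2\le(1-2\alpha h+20h^2)|z|^2\le(1-\alpha h)|z|^2 .
\end{equation}

Let $(\hat X,X)$ be an optimal coupling of $\mu,\nu\in\mathcal P_2(\R^d)$, independent of $B$, and let $W=W_2(\mu,\nu)$. Given $X=x$ and $B$, draw $X'$ independently of $\hat X$, in such a way that $(\Psi_h^2(x),X')$ is an optimal coupling of $\delta_xR_h$ and $\delta_xP_h$. Set
\[
Z=\hat X-X,\qquad Z'=\Psi_h^2(\hat X)-\Psi_h^2(X),\qquad D=\Psi_h^2(X)-X'.
\]
Then $|\E[D\mid\hat X,X]|=e_1(X)$ and $\E[|D|^2\mid\hat X,X]=e_2(X)^2$. We expand $\E|Z'+D|^2$ and split $\langle Z',D\rangle=\langle Z,D\rangle+\langle Z'-Z,D\rangle$. By \eqref{eq:near-id} and \eqref{eq:contract},
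\begin{equation}\label{eq:onestep}
W_2^2(\mu R_h,\nu P_h)\le(1-\alpha h)W^2+2W\big(\|e_1\|_{L^2(\nu)}+2h\|e_2\|_{L^2(\nu)}\big)+\|e_2\|_{L^2(\nu)}^2 .
\end{equation}
Take $\nu=\pi$. By \eqref{eq:local}, the middle term is at most $\frac12\alpha hW^2+C\kappa h^6d$. As $\kappa h\le1$,
\begin{equation}\label{eq:rec}
W_2^2(\mu R_h,\pi)\le(1-\alpha h/2)\,W_2^2(\mu,\pi)+Ch^5d .
\end{equation}
Iterating gives $W_2^2(\mu R_h^k,\pi)\le e^{-\alpha hk/2}W_2^2(\mu,\pi)+Ch^4d/\alpha$, which implies \eqref{eq:upper}.

\subsection{Removing Assumption \ref{ass:reg}}\label{sec:remove}
It remains to extend \eqref{eq:local} to general $b$. The maps $x\mapsto\Psi_h^2(x)-x$ and $x\mapsto X_h^x-x$ are $2h$-Lipschitz and $h$-Lipschitz, respectively. Therefore
\begin{equation}\label{eq:e-lip}
e_1\text{ and }e_2\text{ are $3h$-Lipschitz.}
\end{equation}
Let $b_\delta$ be the convolution of $b$ with $\mathcal N(0,\delta I_d)$. It satisfies Assumption \ref{ass:main} with the same constants, as well as Assumption \ref{ass:reg}, and $\sup|b_\delta-b|\le\sqrt{\delta d}$. Driving both dynamics by the same Brownian motion shows that its invariant measure satisfies $W_2(\pi_\delta,\pi)\le\sqrt{\delta d}/\alpha$. Moreover, the corresponding maps $\Psi_h^2(x)$ and $X_h^x$ converge to those of $b$ as $\delta\to0$, uniformly in $x$ and in the Brownian path. So the local errors of $b_\delta$ converge uniformly to $e_1$ and $e_2$. In view of \eqref{eq:e-lip}, the bounds \eqref{eq:local} pass to the limit. \qed

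\section{Proof of Theorem \ref{thm:lower}}

The complexity is nondecreasing in $\kappa$, so we may assume $\kappa\le2$. We rescale so that $\alpha=1-\lambda$ and $\beta=1+\lambda$, where $\lambda=(\kappa-1)/(\kappa+1)\le1/3$. Throughout, $d$ is large in terms of $\kappa$, and asymptotic notation is uniform in $\eps\in[d^{-1/6},1/4]$. Set
\[
n=\Big\lfloor\frac d4\Big\rfloor,\qquad N+1=\Big\lfloor\frac{\lambda n^{1/4}}{960\sqrt\eps}\Big\rfloor,\qquad \ell=\frac1{10\sqrt{N+1}},\qquad \sigma=\frac{\lambda\ell}{24},\qquad \Theta=\frac{\sigma^2n}{N+1}.
\]
For $\eps$ in the given range, these choices imply
\begin{equation}\label{eq:param}
16\,\eps\sqrt n\le\Theta\le17\,\eps\sqrt n,\qquad 1\le N\le\frac{\eps\sqrt n}{100},\qquad \frac1\Theta+\frac1{\sqrt n}=o(\eps).
\end{equation}
We construct a random drift and show that no $N$-query algorithm achieves precision $\eps$ on all its admissible realizations.

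\subsection{A random drift}

\paragraph{Construction}
Let $p=2n+N$, and let $E\subset\R^p$ be a uniformly random subspace of dimension $n+N$. We write $\Pi_E$ for the orthogonal projection onto $E$. Equip $\R^{2n\times2n}$ with the Frobenius inner product. Given $E$, let $G\colon\R^{2n\times2n}\to E$ be a random linear map that sends an orthonormal basis to independent $\mathcal N(0,\Pi_E)$ vectors. For $a\in\R^n$, define the unit vector and the rank-one matrix
\[
\phi(a)=n^{-1/2}\big(\cos(a_j/\ell),\ \sin(a_j/\ell)\big)_{j=1}^n\in\R^{2n},\qquad M(a)=\phi(a)\phi(a)^\top .
\]
The drift on $\R^n\times\R^p$ is
\begin{equation}\label{eq:hard}
b(a,y)=\big(-a,\ -y+v(a)\big),\qquad v(a)=\sigma\,G\big(M(a)-M(0)\big).
\end{equation}
On the remaining $d-n-p\ge0$ coordinates we use the drift $-x_j$. These coordinates play no role. Clearly $b(0)=0$.

Let $\|G\|_*$ be the supremum of $|G(uw^\top)|$ over unit vectors $u,w$. It is at most twice the maximum over $u,w$ in a $1/4$-net of the sphere, which can be chosen of size at most $9^{2n}$. For each pair, Gaussian concentration gives $\Prob(|G(uw^\top)|>\sqrt{2n}+4.5\sqrt n)\le e^{-10n}$. Hence the event $\mathcal G=\{\|G\|_*\le12\sqrt n\}$ has probability at least $1-e^{-n}$.

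The map $\phi$ is $1/(\ell\sqrt n)$-Lipschitz. On $\mathcal G$, the Lipschitz constant of $v$ is thus at most $2\sigma\|G\|_*/(\ell\sqrt n)\le\lambda$, and $b$ satisfies Assumption \ref{ass:main}.

\paragraph{The stationary law}
Let $(A_t)_{t\in\R}$ be a stationary Ornstein--Uhlenbeck process in $\R^n$ with covariance $e^{-|t-s|}I_n$, and let $\xi\sim\mathcal N(0,I_p)$. Take them independent of each other and of $(E,G)$. Solving the linear equation for $y$ shows that, given $(E,G)$, the $y$-marginal of $\pi$ is the law of
\[
Y=m+\zeta+\xi,\qquad m=-\sigma GM(0),\qquad \zeta=\sigma G\bar M,\qquad \bar M=\int_0^\infty e^{-t}M(A_{-t})\,dt .
\]
Both $m$ and $\zeta$ belong to $E$.

The inner product $\langle\phi(A_{-s}),\phi(A_{-t})\rangle$ is an average of $n$ independent cosines, each with mean $\exp(-(1-e^{-|t-s|})/\ell^2)$. When $s,t$ are independent standard exponential variables, $1-e^{-|t-s|}$ is uniform on $[0,1]$. Since $\langle M(a),M(a')\rangle=\langle\phi(a),\phi(a')\rangle^2$, we get
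\[
\E\|\bar M\|_F^2\le\int_0^1e^{-2u/\ell^2}du+\frac1n\le\frac{\ell^2}2+\frac1n\le\frac1{100(N+1)} .
\]
Thus $\E|\zeta|^2=\sigma^2(n+N)\,\E\|\bar M\|_F^2\le\Theta/50$, and by \eqref{eq:param},
\begin{equation}\label{eq:tau}
\tau:=N+\E|\zeta|^2\le0.4\,\eps\sqrt n .
\end{equation}

\paragraph{What an algorithm can learn}
Run an $N$-query algorithm on \eqref{eq:hard}. We may assume that it makes exactly $N$ queries, and that it returns an output also outside $\mathcal G$.

\begin{lemma}\label{lem:posterior}
There is a $\sigma$-algebra $\mathcal F$, for which the seed and all answers are measurable, with the following properties.
\begin{enumerate}
\item[(i)] There are $\mathcal F$-measurable $\hat m\in E$ and $s\in[\sigma/\sqrt{N+1},\sigma]$ such that, given $\mathcal F$ and $E$, the vector $\eta=\hat m-m$ has law $\mathcal N(0,s^2\Pi_E)$.
\item[(ii)] Every $\mathcal F$-measurable $z\in\R^p$ satisfies
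\[
\E\big[|\Pi_Ez|^2\mid\mathcal F\big]\ge\E\big[|\Pi_{E^\perp}z|^2\mid\mathcal F\big],\qquad \Prob\big(|\Pi_Ez|<|\Pi_{E^\perp}z|\ \big|\ \mathcal F\big)\le\tfrac12 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the seed, and let $a^1,\dots,a^N$ be the $a$-components of the queries. Define orthonormal matrices $U_1,\dots,U_N$ recursively. Let $U_i$ be the normalized component of $M(a^i)-M(0)$ orthogonal to $U_1,\dots,U_{i-1}$. If this component vanishes, let $U_i$ be the $i$-th member of a fixed orthonormal family of antisymmetric matrices. Put $g_i=GU_i$, and let $\mathcal F$ be generated by the seed and $g_1,\dots,g_N$.

The $i$-th answer is a function of $g_1,\dots,g_i$, and $U_i$ is a function of $g_1,\dots,g_{i-1}$. Given $E$, the restrictions of $G$ to orthogonal subspaces are independent. By induction on $i$, the vectors $g_i$ are therefore independent with law $\mathcal N(0,\Pi_E)$ given $E$. Moreover, given $E$ and $\mathcal F$, the map $G$ still sends an orthonormal basis of $\{U_1,\dots,U_N\}^\perp$ to independent $\mathcal N(0,\Pi_E)$ vectors.

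Let $M^\perp$ be the component of $M(0)$ orthogonal to all the $U_i$. Set $\hat m=-\sigma G(M(0)-M^\perp)$ and $s=\sigma\|M^\perp\|_F\le\sigma$. Then $\eta=\sigma GM^\perp$ has the stated law. Antisymmetric matrices are orthogonal to symmetric ones, so
\[
M^\perp=M(0)-\sum_{i=1}^Nc_i\big(M(a^i)-M(0)\big)
\]
for some real $c_i$. This symmetric matrix has trace $1$ and rank at most $N+1$. The Cauchy--Schwarz inequality for its eigenvalues gives $\|M^\perp\|_F^2\ge1/(N+1)$, which proves (i).

The span $V$ of $g_1,\dots,g_N$ has dimension $N$ almost surely. The law of $(E,g_1,\dots,g_N)$ is invariant under orthogonal transformations. So, given $\mathcal F$, the space $E'=E\cap V^\perp$ is a uniformly random $n$-dimensional subspace of the $2n$-dimensional space $V^\perp$. Its orthogonal complement in $V^\perp$ is $E^\perp$. The pair $(E',E^\perp)$ is thus conditionally exchangeable, and (ii) follows from $|\Pi_Ez|\ge|\Pi_{E'}z|$.
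\end{proof}

\subsection{The error of the algorithm}

Let $\hat Y$ be the $y$-component of the output. All probabilities and expectations below include the randomness of $(E,G)$.

\paragraph{Wasserstein distance}
Suppose that the algorithm has error at most $\eps$ in $\sqrt\alpha W_2$ on $\mathcal G$. Let $\hat Y'$ and $Y'$ be the projections of $\hat Y$ and $Y$ onto the centred ball of radius $n^2$. Given $(E,G)$, their laws are at $W_2$ distance at most $\sqrt{3/2}\,\eps$ on $\mathcal G$, and at most $2n^2$ otherwise. Given $E$ and $(A_t)_t$, the vector $Y$ is centred Gaussian with covariance at most $2I_p$. Hence $\E|Y-Y'|^2\le n^{-4}\,\E|Y|^4=O(n^{-2})$. We can therefore couple $\hat Y'$ and $Y$, conditionally on $(E,G)$, so that $\E|\hat Y'-Y|^2\le4\eps^2$.

Since $\E|\Pi_E(Y-m)|^2=n+\tau$ and $\E|\Pi_{E^\perp}(Y-m)|^2=n$, the triangle inequality in $L^2$ and \eqref{eq:tau} give
\begin{equation}\label{eq:w2-contr}
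\E|\Pi_E(\hat Y'-m)|^2-\E|\Pi_{E^\perp}(\hat Y'-m)|^2\le(\sqrt{n+\tau}+2\eps)^2-(\sqrt n-2\eps)^2\le9\,\eps\sqrt n .
\end{equation}
On the other hand, $\hat Y'-m=z+\eta$, where $z=\hat Y'-\hat m$ is $\mathcal F$-measurable. By Lemma \ref{lem:posterior}, the left side of \eqref{eq:w2-contr} equals
\[
\E|\Pi_Ez|^2-\E|\Pi_{E^\perp}z|^2+(n+N)\,\E s^2\ge\Theta\ge16\,\eps\sqrt n .
\]
This is a contradiction.

\paragraph{Total variation}
Consider the following function and set, which depend on $(E,G)$:
\[
S(y)=|\Pi_E(y-m)|^2-|\Pi_{E^\perp}(y-m)|^2,\qquad \mathcal T=\big\{y:\ |y-m|\le3\sqrt n,\ S(y)<\Theta/2\big\}.
\]
Choose an $N$-dimensional subspace of $E$ containing $\zeta$, independently of $\xi$. Decompose $\xi$ along this subspace, its orthogonal complement in $E$, and $E^\perp$. This gives $S(Y)=S_0+S_1$, where $S_0$ is the difference of two independent $\chi^2_n$ variables, and $S_1\ge0$ is independent of $S_0$ and has mean $\tau$.

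Let $\Phi$ be the standard normal distribution function. The Berry--Esseen theorem for $S_0$ and the bound $\Phi'\le(2\pi)^{-1/2}$ yield
\[
\Prob\big(S(Y)<\Theta/2\big)\ge\Phi\Big(\frac\Theta{4\sqrt n}\Big)-\frac\tau{2\sqrt{2\pi n}}-O(n^{-1/2})\ge\Phi(4\eps)-0.08\,\eps-o(\eps).
\]
By concavity, $\Phi(4\eps)\ge\frac12+4\eps(\Phi(1)-\frac12)\ge\frac12+1.36\,\eps$. Also $\Prob(|\xi|>2\sqrt n)+\Prob(|\zeta|>\sqrt n)=O(n^{-1/2})$. Hence
\begin{equation}\label{eq:tv-true}
\Prob(Y\in\mathcal T)\ge\tfrac12+1.2\,\eps .
\end{equation}

For the algorithm, write $\hat Y-m=z+\eta$ with $z=\hat Y-\hat m$, and condition on $\mathcal F$. If $|z|>4\sqrt n$, then $\hat Y\in\mathcal T$ forces $|\eta|>\sqrt n$. This has probability $O(1/n)$, because $s\le\sigma\le1/100$. If $|z|\le4\sqrt n$, write
\[
S(\hat Y)=\big(|\Pi_Ez|^2-|\Pi_{E^\perp}z|^2\big)+\big(2\langle z,\eta\rangle+|\eta|^2\big).
\]
The first bracket is negative with probability at most $1/2$, by Lemma \ref{lem:posterior}(ii). Given $E$ as well, the second has mean $s^2(n+N)\ge\Theta$ and variance
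\[
4s^2|\Pi_Ez|^2+2s^4(n+N)\le66\,s^2(n+N).
\]
By Chebyshev's inequality, it is smaller than $\Theta/2$ with probability $O(1/\Theta)$. In view of \eqref{eq:param}, we conclude that $\Prob(\hat Y\in\mathcal T)\le\frac12+o(\eps)$.

If the total variation error were at most $\eps$ on $\mathcal G$, averaging over $(E,G)$ would give $\Prob(Y\in\mathcal T)\le\Prob(\hat Y\in\mathcal T)+\eps+e^{-n}$. This contradicts \eqref{eq:tv-true}.

For both distances we have shown that $\mathsf N_{\mathsf d}(d,\kappa,\eps)\ge N+1\ge c_\kappa d^{1/4}/\sqrt\eps$. \qed

\section{Proof of Corollary \ref{cor}}

Only the upper bounds remain. We again take $\beta=1$. Since $b(0)=0$, \eqref{eq:moment} gives $\sqrt\alpha W_2(\delta_0,\pi)\le\sqrt d$.

\paragraph{Wasserstein distance}
Apply Theorem \ref{thm:upper} with $\mu=\delta_0$, $h=c\min\{\kappa^{-1},\sqrt\eps\,d^{-1/4}\}$ for a small absolute constant $c$, and $k=\lceil4\kappa h^{-1}\log(2\sqrt d/\eps)\rceil$. The error is at most $\eps$, and the number of queries is
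\[
O\Big(\kappa^3\Big(\kappa+\frac{d^{1/4}}{\sqrt\eps}\Big)\log^5\frac{\kappa d}\eps\Big).
\]

\paragraph{Total variation}
We add a final phase with decreasing steps. Let $h=2^{-i}\le1/(20\kappa)$ and $r=h^2\sqrt{\kappa d}$. After $O(\kappa h^{-1}\log(1/h))$ steps of $R_h$ from the origin, the law $\nu_0$ satisfies $W_2(\nu_0,\pi)\le Cr$. For $j=1,\dots,2i$, put
\[
t_j=2^{-j},\qquad s_j=\min\{h,t_j\},\qquad \nu_j=\nu_{j-1}R_{s_j}^{\,t_j/s_j}.
\]
The output is obtained from $\nu_{2i}$ by one step \eqref{eq:ULA} of size $t_{2i}=h^2$.

By \eqref{eq:rec}, all the laws $\nu_j$ are within $Cr$ of $\pi$ in $W_2$, uniformly in $j$. The same then holds for every law $\nu=\nu_{j-1}P_t$. By \eqref{eq:local} and \eqref{eq:e-lip}, the local errors of a step of size $s=s_j$ satisfy $\|e_1\|_{L^2(\nu)}\le Csr$ and $\|e_2\|_{L^2(\nu)}\le C\sqrt s\,r$. Let $w_k=W_2(\nu_{j-1}R_s^k,\nu_{j-1}P_{ks})$, so that $w_0=0$. Then \eqref{eq:onestep} gives $w_{k+1}^2\le(1+s)w_k^2+Csr^2$, and therefore
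\[
W_2(\nu_j,\nu_{j-1}P_{t_j})\le Cr\sqrt{t_j}.
\]
Since the drift is contractive, reflection coupling \cite{LR86} gives $\TV(\mu P_t,\nu P_t)\le W_2(\mu,\nu)/\sqrt t$ for all $\mu,\nu$. With $t_0=1$, it follows that
\[
\TV(\nu_0P_{t_0},\pi)\le Cr,\qquad \TV(\nu_jP_{t_j},\nu_{j-1}P_{t_{j-1}})\le Cr\quad(1\le j\le2i).
\]
For the last step, of size $t=h^2$, Girsanov's theorem yields
\[
\KL\big(\law(\Psi_t^0(x))\,\|\,\delta_xP_t\big)\le\frac14\int_0^t\E|\Psi_u^0(x)-x|^2\,du\le t^3|b(x)|^2+t^2d .
\]
As $\|b\|_{L^2(\nu_{2i})}\le C\sqrt{\kappa d}$, Pinsker's inequality shows that the output is within $Cr$ of $\nu_{2i}P_{t_{2i}}$ in total variation.

The total error is thus at most $Ch^2\sqrt{\kappa d}\,\log(1/h)$. It is below $\eps$ for some admissible $h$ with
\[
h^{-1}=O\Big(\kappa+(\kappa d)^{1/4}\sqrt{\log(\kappa d/\eps)/\eps}\Big).
\]
There are $O(\kappa h^{-1}\log(1/h))$ steps, each using $O(\kappa^2\log^4(1/h))$ queries. This proves the claimed bound. \qed

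\end{document}
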